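# Component depth: an efficient data depth method with minimax bias for high-dimensional data of bounded covariance

Claude

*Autonomous unpublished manuscript*

**Abstract** A multivariate median is usually called maximally robust when its breakdown point is 1/2. This says that outliers move it a finite distance, but not how far. We ask for the least distance that any median can guarantee when the clean data need not be symmetric. The clean distribution has covariance at most $\sigma^2I$, with $\sigma$ given, and outliers are added until they form a proportion $\varepsilon<1/2$ of the data. We introduce *component depth*, a concave depth whose unique median moves by at most $\sigma\sqrt{\varepsilon/(1-2\varepsilon)}$, in every dimension and for all $\varepsilon$ at once. On a dataset this guarantee is met, to any prescribed accuracy, in polynomial time. We then prove that no measurable, translation equivariant location functional has a smaller worst-case bias when $\varepsilon$ is rational and the dimension $d$ is large enough. For $\varepsilon\le1/3$ the least bias has order $\sigma\min\{\varepsilon\sqrt d,\sqrt\varepsilon\}$ in every dimension. When $d\to\infty$ and $\varepsilon d\to0$, a version of half-space mass attains it with the best leading constant.

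**Keywords** Data depth · Half-space mass · Maximum bias · Robustness

## 1 Introduction

> "Can we reconcile computational efficiency and robustness in unsupervised learning?" - Hardt and Moitra (2013)

Data depth ranks points from the center of a distribution outwards, and its deepest point serves as a median. Chen et al. (2015) proposed half-space mass as a successor to half-space depth (Tukey 1975). They sought a depth which is concave, has a unique median, remains informative when the data lie in a subspace, and is both efficient and maximally robust. Robustness was measured by the breakdown point.

The univariate median is maximally robust in a much stronger sense. At a symmetric unimodal distribution, no translation equivariant estimator has a smaller maximum bias, at any level of contamination (Huber 1964). The standard multivariate bias bounds also assume symmetry. For example, the half-space median has bias $O(\varepsilon)$ at the standard normal distribution in every dimension (Chen and Tyler 2002; Chen et al. 2018). Data depth, however, is meant for distributions of arbitrary shape. These have no agreed center, and each median is free to choose a center that is hard to disturb. How much robustness can this freedom buy?

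We answer the question for distributions with covariance at most $I$. Put
$$\beta(\varepsilon)=\sqrt{\frac{\varepsilon}{1-2\varepsilon}}.$$
We establish four results.

(i) The median of a new concave depth has bias at most $\beta(\varepsilon)$ for all $\varepsilon<1/2$ and all $d$. On datasets the guarantee is met, to any accuracy, in polynomial time.

(ii) For rational $\varepsilon$ and large enough $d$, every measurable, translation equivariant median has worst-case bias at least $\beta(\varepsilon)$.

(iii) When $d\to\infty$ and $\varepsilon d\to0$, the least worst-case bias is $(1+o(1))\varepsilon\sqrt d$. It is attained by half-space mass with a ball as its region, evaluated in one extra dimension.

(iv) The square root persists close to the normal model. Suppose that all half-space probabilities are within $\eta$ of those of a normal distribution with identity covariance. If $\varepsilon\le\eta\le1/20$ and $d\ge1/\varepsilon$, the least worst-case bias has order $\sqrt{\varepsilon\eta}$.

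The key contribution is the pair (i) and (ii), an exact minimax bias theorem which assumes no symmetry and does not prescribe the center to be estimated. The optimal median coincides with the mean on clean distributions. Thus the freedom to choose another center improves the bias from $\sqrt\varepsilon$ to $\varepsilon$ in one dimension, and gives no worst-case improvement in high dimension. The change occurs at $d\approx1/\varepsilon$.

Section 2 defines the method. Section 3 states its properties and the limits for all medians, and Sect. 4 proves them. Section 5 relates the results to earlier work, Sect. 6 discusses their scope, and Sect. 7 concludes.

## 2 Component depth

### 2.1 Definitions

Table 1 collects the notation.

**Table 1** Notations

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$, $\langle\cdot,\cdot\rangle$ | Euclidean norm and inner product of $\mathbb R^d$ |
| $A\preceq B$ | $B-A$ is positive semidefinite |
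| $P$, $Q$ | A clean and an observed distribution |
| $\mu_P$ | The mean of $P$ |
| $OP+a$ | The image of $P$ under $y\mapsto Oy+a$ |
| $TV(P,P')$ | $\sup_A\lvert P(A)-P'(A)\rvert$ |
| $\mathcal P_d$ | Distributions on $\mathbb R^d$ with covariance $\preceq I$ |
| $\varepsilon'$ | $\varepsilon/(1-\varepsilon)$ |

**Definition 1** A *location functional* is a map $T$ from distributions on $\mathbb R^d$ to $\mathbb R^d$ such that $T(P+a)=T(P)+a$, and such that $O\mapsto T(OP)$ is measurable on the orthogonal group for each $P$. Its *maximum bias* over a class $\mathcal C$ is
$$B(T,\mathcal C,\varepsilon)=\sup_{P\in\mathcal C}\ \sup_G\ \|T((1-\varepsilon)P+\varepsilon G)-T(P)\|,$$
where $G$ ranges over all distributions. The *minimax bias* is $B^*(\mathcal C,\varepsilon)=\inf_TB(T,\mathcal C,\varepsilon)$.

Each functional is compared only with its own value on the clean distribution. In the infimum, $T$ may depend on $\mathcal C$ and $\varepsilon$, and it need not be continuous or computable.

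Call $P$ a *component* of $Q$ at level $\varepsilon$ if $Q=(1-\varepsilon)P+\varepsilon G$ for some $G$ and $P$ has covariance $\preceq\sigma^2I$. A point should be deep if it is close to the mean of every component. To obtain a convex problem, we enlarge the set of components as follows.

**Definition 2** Let $Y\sim Q$ and $0\le\varepsilon<1/2$. A *candidate* $c$ at level $\varepsilon$ consists of measurable functions $w:\mathbb R^d\to[0,1]$ and $g:\mathbb R^d\to\mathbb R^d$, a vector $\mu$ and a symmetric matrix $M$. We require $E[w(Y)\|Y\|^2]<\infty$ and, writing $w=w(Y)$ and $g=g(Y)$,
$$\begin{pmatrix}1&w&\mu^\top\\ w&w&g^\top\\ \mu&g&M\end{pmatrix}\succeq0\quad\text{almost surely},\tag{1}$$
$$Ew=1-\varepsilon,\qquad E[wY]=Eg=(1-\varepsilon)\mu,\qquad E\langle g,Y\rangle=(1-\varepsilon)\operatorname{tr}M,\tag{2}$$
$$E[wYY^\top]\preceq(1-\varepsilon)(\sigma^2I+M).\tag{3}$$
The *cost* of $c$ at $x$ is
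$$\varphi_c(x)=\operatorname{tr}M-2\langle\mu,x\rangle+\|x\|^2.$$

Condition (1) gives $\|g\|^2\le w\operatorname{tr}M$, so the expectations exist. It also gives $M\succeq\mu\mu^\top$, so $\varphi_c(x)\ge\|x-\mu\|^2$.

Every component $P$ yields a candidate at the same level:
$$w=(1-\varepsilon)\frac{dP}{dQ},\quad g=w\mu_P,\quad\mu=\mu_P,\quad M=\mu_P\mu_P^\top,\qquad\varphi_c(x)=\|x-\mu_P\|^2.\tag{4}$$
Indeed, the matrix in (1) is then the outer product of $(1,w,\mu_P)$ with itself, plus the diagonal entry $w-w^2\ge0$. Conditions (2) and (3) are immediate.

**Definition 3** Given a set of levels $\mathcal E\subseteq[0,1/2)$, the *component depth* of $x$ is
$$CD(x|Q)=\inf_c\ \big[\sigma^2\beta(\varepsilon_c)^2-\varphi_c(x)\big],$$
where $c$ ranges over the candidates whose level $\varepsilon_c$ lies in $\mathcal E$. If there is such a candidate, the *component median* $T_{CD}(Q)$ is the maximizer of $CD(\cdot|Q)$.

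We also need a version of half-space mass. Take the region of Chen et al. (2015) to be a ball, and choose the direction and split point uniformly. A random split separates two points of the ball with probability proportional to their distance. Half-space mass is therefore a decreasing affine function of $E\|Y-x\|$. Embedding the data in $\mathbb R^{d+1}$ and evaluating it at height $h$ gives the following functional.

**Definition 4** Let $h=d^{1/3}$ and $\rho(z)=\sqrt{h^2+\|z\|^2}$. The *lifted half-space mass median* $T_{HM}(Q)$ is the minimizer of
$$L_Q(x)=E_Q[\rho(Y-x)-\rho(Y)].$$

For every $Q$, the function $L_Q$ is finite, strictly convex and coercive. If $Q$ has no candidate, we set $T_{CD}(Q)=T_{HM}(Q)$.

### 2.2 Implementation

For a dataset $D$ of $n$ points, let $Q$ be its empirical distribution and use the levels $m/n$ with $0\le m<n/2$. At each level, (1)–(3) are linear and semidefinite constraints on $O(nd+d^2)$ variables, and $\varphi_c(x)$ is affine in those variables. The depth of a point thus requires one semidefinite program per level. The median is found by concave maximization. Numerical precision is treated in Sect. 4.3.

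### 2.3 Parameter setting

The method needs the scale $\sigma$, but not the proportion of outliers. Rescaling the data and $\sigma$ together rescales the median. Unless stated otherwise, we take $\sigma=1$ and $\mathcal E=[0,1/2)$.

## 3 Properties of component depth

All statements in this section are proved in Sect. 4.

### 3.1 Concavity, unique median and bias

The basic fact is that the candidates are always compatible with one another.

**Lemma 1** *For any finitely many candidates $c_1,\dots,c_k$ of $Q$, at any levels $\varepsilon_j<1/2$, there is a point $x$ with $\varphi_{c_j}(x)\le\beta(\varepsilon_j)^2$ for all $j$.*

**Theorem 1** *Suppose that $Q$ has a candidate with level in $\mathcal E$.*

*(a) The function $CD(x|Q)+\|x\|^2$ is concave, with values in $[-\infty,\infty)$. The depth has a unique maximizer, and its maximum is nonnegative.*

*(b) If $Q$ is supported on an affine subspace with orthogonal projection $\pi$, then $CD(x|Q)=CD(\pi x|Q)-\|x-\pi x\|^2$.*

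*(c) Every component $P$ of $Q$ at a level $\varepsilon\in\mathcal E$ satisfies $\|T_{CD}(Q)-\mu_P\|\le\beta(\varepsilon)$.*

*Moreover, $T_{CD}$ commutes with all isometries. With $\mathcal E=[0,1/2)$, it satisfies*
$$B(T_{CD},\mathcal P_d,\varepsilon)\le\beta(\varepsilon)\qquad\text{for all }d\text{ and all }0\le\varepsilon<1/2.$$

In particular, the breakdown point is 1/2 at every distribution in $\mathcal P_d$.

### 3.2 Efficiency

**Theorem 2** *Given a dataset $D$ of $n$ rational points and a rational $\tau\in(0,1)$, a point $\hat x$ with the following property can be computed in time polynomial in the input length. For every $m<n/2$ and every subset $S$ of $n-m$ points whose empirical distribution has covariance $\preceq I$,*
$$\|\hat x-\operatorname{mean}(S)\|\le(1+\tau)\sqrt{\frac m{n-2m}}+\tau.$$

### 3.3 Maximal robustness

**Theorem 3** *Let $0<\varepsilon<1/2$ and $t=(d+1)\varepsilon'$.*

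*(a) For all integers $1\le m<N\le d+1$ with $m/N\le\varepsilon'$,*
$$B^*(\mathcal P_d,\varepsilon)\ge\sqrt{\frac m{N-m}}.$$
*Consequently, if $\varepsilon=m/(N+m)$ and $d\ge N-1$, then*
$$B^*(\mathcal P_d,\varepsilon)=B(T_{CD},\mathcal P_d,\varepsilon)=\sqrt{\frac\varepsilon{1-2\varepsilon}}.$$
*For every fixed $\varepsilon$, $B^*(\mathcal P_d,\varepsilon)\to\beta(\varepsilon)$ as $d\to\infty$.*

*(b) In every dimension, $B^*(\mathcal P_d,\varepsilon)\ge\varepsilon\sqrt d/(1+t)$.*

The dimension need not be very large. At 10% contamination, for example, the component median is exactly minimax for every $d\ge8$.

### 3.4 Small contamination and half-space mass

**Theorem 4** *If $\varepsilon\sqrt d\le1/16$, then*
$$B(T_{HM},\mathcal P_d,\varepsilon)\le(1+5d^{-1/3})^{3/2}\,\varepsilon'\sqrt d.$$

**Corollary 1** *For all $d\ge1$ and $0<\varepsilon\le1/3$,*
$$\frac12\le\frac{B^*(\mathcal P_d,\varepsilon)}{\min\{\varepsilon\sqrt d,\ \beta(\varepsilon)\}}\le16.$$
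*As $d\to\infty$, the ratio tends to 1 if $\varepsilon d\to0$ or $\varepsilon d\to\infty$. The functional $T_{HM}$ is asymptotically minimax in the first case, and $T_{CD}$ in the second.*

### 3.5 Nearly normal distributions and lighter tails

Theorem 3 is proved with discrete distributions, but the obstruction is also present for smooth ones. Let $\mathcal N_{d,\eta}$ consist of the distributions $P$ for which some $\theta$ satisfies
$$|P(H)-N(\theta,I)(H)|\le\eta\quad\text{for every half-space }H.$$
Let $\mathcal P_{d,p}$ consist of those with $E|\langle u,Y-\mu_P\rangle|^p\le1$ for all unit vectors $u$.

**Theorem 5** *Let $0<\varepsilon<1/2$ and $d\ge1/\varepsilon$.*

*(a) If $\varepsilon\le\eta\le1/20$, then $\sqrt{\varepsilon\eta}\le B^*(\mathcal N_{d,\eta},\varepsilon)\le51\sqrt{\varepsilon\eta}$.*

*(b) If $p\ge2$, then $B^*(\mathcal P_{d,p},\varepsilon)\ge\varepsilon^{1-1/p}$.*

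By (a), no median has a dimension-free $O(\varepsilon)$ bias throughout any fixed half-space neighborhood of the normal model. The bound in (b) has the order at which the mean itself can be robustly estimated (Steinhardt et al. 2018).

## 4 Proofs

### 4.1 Proof of Lemma 1

We first note that candidates are compatible with isometries. If $Y$ is replaced by $Y+a$, replace $(w,g,\mu,M)$ by
$$(w,\ g+wa,\ \mu+a,\ M+\mu a^\top+a\mu^\top+aa^\top).$$
The matrix in (1) undergoes a congruence. Expanding (2) and (3) shows that they are preserved. The new cost at $x+a$ equals the old cost at $x$. An orthogonal map $O$ is handled by $(w,Og,O\mu,OMO^\top)$.

Let $F(x)=\max_j[\varphi_{c_j}(x)-\beta(\varepsilon_j)^2]$. Translate so that $F$ is minimized at the origin, and suppose that $F(0)>0$. Since $0$ is a subgradient there, we can choose weights $\lambda_j\ge0$ with sum 1, supported on the indices attaining the maximum, such that $\sum_j\lambda_j\mu_j=0$. For those indices,
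$$\operatorname{tr}M_j>\frac{\varepsilon_j}{1-2\varepsilon_j}.\tag{5}$$

Let $\bar w,\bar g,\bar M$ and $e$ be the $\lambda$-averages of $w_j,g_j,M_j$ and $\varepsilon_j$. Put
$$R=\operatorname{tr}\bar M,\qquad S=\sum_j\lambda_j(1-\varepsilon_j)\operatorname{tr}M_j>0.$$
Average (1) and take the Schur complement of the top left entry. Because the average of the $\mu_j$ is zero, this gives
$$\begin{pmatrix}\bar w(1-\bar w)&\bar g^\top\\ \bar g&\bar M\end{pmatrix}\succeq0.$$
Hence
$$\langle\bar g,Y\rangle\le\sqrt{1-\bar w}\ \sqrt{\bar w\,Y^\top\bar MY}.$$
By (2), $E\langle\bar g,Y\rangle=S$ and $E(1-\bar w)=e$. Apply the Cauchy–Schwarz inequality, then (3), and then $\operatorname{tr}(\bar MM_j)\le R\operatorname{tr}M_j$:
$$S^2\le e\,E[\bar w\,Y^\top\bar MY]\le e\sum_j\lambda_j(1-\varepsilon_j)\big(R+\operatorname{tr}(\bar MM_j)\big)\le eR(1-e+S).\tag{6}$$
In particular $e>0$. By (5),
$$2S-R=\sum_j\lambda_j(1-2\varepsilon_j)\operatorname{tr}M_j>e.$$
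Substituting $R<2S-e$ into (6) gives $S^2<e(2S-e)(1-e+S)$. This rearranges to
$$(1-2e)\,(S-e)\,(S-\kappa(e))<0,\qquad\text{where }\kappa(e)=\frac{e(1-e)}{1-2e}.\tag{7}$$

The function $\kappa(e)=\frac14[(1-2e)^{-1}-(1-2e)]$ is convex on $[0,1/2)$. Thus (5) and Jensen's inequality give
$$S>\sum_j\lambda_j\kappa(\varepsilon_j)\ge\kappa(e)\ge e.$$
All three factors in (7) are therefore positive, which is a contradiction. ∎

### 4.2 Proof of Theorem 1

The sets $\{x:\varphi_c(x)\le\beta(\varepsilon_c)^2\}$ are compact. By Lemma 1, any finitely many of them intersect. Hence all of them have a common point, and there $CD\ge0$.

The function $CD(x|Q)+\|x\|^2$ is an infimum of affine functions, so it is concave and upper semicontinuous. Any one candidate bounds $CD$ above by a quadratic tending to $-\infty$. The maximum is therefore attained, and it is unique by strong concavity. This proves (a).

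For (b), condition (2) places every $\mu$ in the supporting subspace. Hence $\varphi_c(x)=\varphi_c(\pi x)+\|x-\pi x\|^2$ for every $c$.

For (c), apply $CD(T_{CD}(Q)|Q)\ge0$ to the candidate (4).

Equivariance follows from the first paragraph of Sect. 4.1 and the equivariance of $T_{HM}$. Finally, each $P\in\mathcal P_d$ is a component of itself at level 0, so $T_{CD}(P)=\mu_P$. The bias bound is then (c). ∎

### 4.3 Proof of Theorem 2

We use the ellipsoid method in the following form (Grötschel et al. 1988, Chap. 4). Suppose that a convex body has a polynomial-time membership test and known inner and outer balls. Then a convex function which can be evaluated to any precision in polynomial time can be minimized over it, to any precision, in polynomial time. Radii and precisions enter through their bit lengths.

If all data points coincide, return that point. Otherwise fix $\varepsilon=m/n$ with $1\le m<n/2$. Let $K_m$ be the convex set defined by (1) and (2), viewed inside the rational affine space (2). It is bounded, since
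$$(1-\varepsilon)\operatorname{tr}M=E\langle g,Y\rangle\le\sqrt{\operatorname{tr}M\cdot E\|Y\|^2}$$
gives $\operatorname{tr}M\le4E\|Y\|^2$.

An interior point is given by
$$w=1-\varepsilon,\quad\mu=EY,\quad M=\mu\mu^\top+aI,\quad g(y)=w\mu+b(y-\mu),\quad b=\frac{(1-\varepsilon)ad}{E\|Y-\mu\|^2}.$$
It satisfies (2). The matrices (1) are positive definite as soon as $b^2\|y-\mu\|^2<a\varepsilon(1-\varepsilon)$ at all data points. This holds for a small rational $a>0$ of polynomial bit length. Thus $K_m$ has inner and outer balls of the required kind.

Condition (3) says that $s(c)\le\sigma^2$, where
$$s(c)=\lambda_{\max}\big(E[wYY^\top]/(1-\varepsilon)-M\big)$$
is convex. Minimize $s$ over $K_m$ to within $\tau$, and keep the level if the point found has $s\le1+\tau$. Every positive level which has a candidate for $\sigma=1$ is kept.

At level 0, conditions (1) and (2) force $w=1$, $g=\mu=EY$ and $M=\mu\mu^\top$. Keep this level if $D$ has covariance $\preceq I$. If no level is kept, no subset $S$ of the stated kind exists, and any output will do.

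Now set $\sigma^2=1+2\tau$, and let $\mathcal E$ be the set of kept levels. At a kept positive level, move the point found slightly towards the interior point of $K_m$. This gives a known inner ball for the set of candidates, with a radius of polynomial bit length. We can therefore evaluate $CD$ to any precision in polynomial time.

By Theorem 1(a), the maximizer lies within $\sigma\sqrt n$ of the convex hull of $D$. Maximize $CD$ to within $\tau^2$. By strong concavity, the resulting $\hat x$ is within $\tau$ of the maximizer. Theorem 1(c), rescaled by $\sigma\le1+\tau$, gives the claim. ∎

### 4.4 Proof of Theorem 3

We first show that averaging over rotations loses no stability.

**Lemma 2** *Let $\mathcal C_0$ be a convex set of distributions which is invariant under orthogonal maps, and let $\mathcal C$ consist of the translates of its members. Suppose that $0<\varepsilon<1/2$ and $B=B(T,\mathcal C,\varepsilon)<\infty$. Then there is a map $\bar T:\mathcal C\to\mathbb R^d$ which commutes with all isometries and satisfies*
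$$\|\bar T(P)-\bar T(P')\|\le2B\qquad\text{whenever }P,P'\in\mathcal C\text{ and }TV(P,P')\le\varepsilon'.\tag{8}$$

*Proof* If $TV(P,P')\le\varepsilon'$, the measure $(1-\varepsilon)\max(P,P')$ has mass at most $(1-\varepsilon)(1+\varepsilon')=1$. Some distribution is therefore an $\varepsilon$-contamination of both $P$ and $P'$. Hence (8) holds for $T$ itself.

For $P\in\mathcal C_0$ and orthogonal $O$, the segment from $P$ to $OP$ lies in $\mathcal C_0$. Dividing it into $\lceil1/\varepsilon'\rceil$ steps shows that $O\mapsto T(OP)$ is bounded. The same then holds for translates of $P$. We may thus define
$$\bar T(P)=\int O^{-1}T(OP)\,dO,$$
with respect to the Haar probability measure. Invariance of this measure gives orthogonal equivariance. Translation equivariance and (8) pass through the integral. ∎

Next we construct two distributions on which $\bar T$ has no freedom. Let $e_1,\dots,e_N$ be the standard basis of $\mathbb R^N$, with average $\bar e$. The points $v_i=\sqrt N(e_i-\bar e)$ form a regular simplex in a subspace of dimension $N-1$, which we embed in $\mathbb R^d$. Let $P$ be uniform on them. It has mean zero, and its covariance is the projection onto that subspace.

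The distribution $P$ is preserved by the orthogonal maps which permute the vertices, and by negation on the orthogonal complement of their span. The only point fixed by all these maps is the origin. Hence $\bar T(P)=0$.

Let $z$ be the average of $v_1,\dots,v_{N-m}$. Then
$$\|z\|^2=N\Big(\frac1{N-m}-\frac1N\Big)=\frac m{N-m},\qquad\langle v_i,z\rangle=\|z\|^2\quad(i\le N-m).$$
Reflection in the hyperplane $\{x:\langle x,z\rangle=\|z\|^2\}$ fixes these $N-m$ vertices and sends $0$ to $2z$. Let $P'$ be the image of $P$ under this reflection. Then
$$TV(P,P')\le\frac mN,\qquad\bar T(P')-\bar T(P)=2z.\tag{9}$$

(a) Let $T$ have finite maximum bias $B$. Apply Lemma 2 with $\mathcal C_0$ the mean-zero members of $\mathcal P_d$, which form a convex set. Equations (8) and (9) give $B\ge\|z\|$.

If $\varepsilon=m/(N+m)$, then $\varepsilon'=m/N$ and $\|z\|=\beta(\varepsilon)$, so Theorem 1 gives equality. For the limit, take $N=d+1$ and $m=\lfloor t\rfloor$.

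(b) Take $N=d+1$ and $m=1$, so that $\|z\|^2=1/d$. The mixture $(1-s)P+sP'$ has covariance
$$I+4s(1-s)zz^\top\preceq(1+1/d)I.$$
After scaling by $\sqrt{d/(d+1)}$, the whole segment from $P$ to $P'$ lies in $\mathcal P_d$. The values of $\bar T$ at its ends are then $2/\sqrt{d+1}$ apart.

Divide the segment into $K=\lceil1/t\rceil$ steps. Each step has total variation at most $1/(NK)\le\varepsilon'$. By (8),
$$B\ge\frac1{K\sqrt{d+1}}\ge\frac t{(1+t)\sqrt{d+1}}\ge\frac{\varepsilon\sqrt d}{1+t}.\qquad∎$$

### 4.5 Proofs of Theorem 4 and Corollary 1

Let $Y\sim P\in\mathcal P_d$, $x_0=T_{HM}(P)$ and $b=\|x_0-\mu_P\|$. Put $W=1/\rho(Y-x_0)$, so that $W\le1/h$. The equation $\nabla L_P(x_0)=0$ gives
$$x_0-\mu_P=\frac{E[(W-EW)(Y-\mu_P)]}{EW}.$$
The covariance bound gives $b^2\le\operatorname{Var}(W)/(EW)^2$. With Jensen's inequality we obtain
$$1+b^2\le\frac{EW^2}{(EW)^2}\le\frac1{h\,EW}\le\frac{\sqrt{h^2+d+b^2}}h.$$
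Squaring and using $h\ge1$ gives $h^2b^4\le d$, that is, $b\le d^{1/12}$.

Let $\|x-x_0\|\le1$, so that $\|x-\mu_P\|^2\le4d^{1/6}$. Put $Z=Y-x$. For a unit vector $v$, define $U\ge0$ by
$$U^2=1-\frac{\langle v,Z\rangle^2}{\rho(Z)^2}\ge\Big(1+\frac{\langle v,Z\rangle^2}{h^2}\Big)^{-1}.$$
The Cauchy–Schwarz and Jensen inequalities give
$$v^\top\nabla^2L_P(x)v=E\frac{U^2}{\rho(Z)}\ge\frac{(EU)^2}{E\rho(Z)}\ge\frac1{\big(1+E\langle v,Z\rangle^2/h^2\big)\sqrt{h^2+E\|Z\|^2}}.$$
Here $E\langle v,Z\rangle^2/h^2\le5d^{-1/2}$ and $h^2+E\|Z\|^2\le d(1+5d^{-1/3})$. Hence $\nabla^2L_P(x)\succeq I/\Lambda$, where
$$\Lambda=\sqrt d\,(1+5d^{-1/3})^{3/2}<15\sqrt d.$$

Let $x_1=T_{HM}((1-\varepsilon)P+\varepsilon G)$. Since $\|\nabla L_G\|\le1$, we have $\|\nabla L_P(x_1)\|\le\varepsilon'$. Integrating the Hessian along the segment from $x_0$ to $x_1$ gives
$$\min\{\|x_1-x_0\|,1\}\le\varepsilon'\Lambda.$$
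The hypothesis implies $\varepsilon'\Lambda<1$, which proves Theorem 4.

For the corollary, the lower bound follows from Theorem 3(b) if $t\le1$. If $t>1$, use Theorem 3(a) with $N=d+1$ and $m=\lfloor t\rfloor$. Since $t\le N/2$, we have $m\ge t/2$ and $N-m\le2(N-t)$. Also $t/(N-t)=\beta(\varepsilon)^2$, so $B^*\ge\beta(\varepsilon)/2$.

For the upper bound, Theorem 1 gives $B^*\le\beta(\varepsilon)\le1$. It remains to show $B^*\le16\varepsilon\sqrt d$. This follows from Theorem 4 when $\varepsilon\sqrt d\le1/16$, and from $B^*\le1$ otherwise.

If $d\to\infty$ and $\varepsilon d\to0$, the bounds of Theorems 3(b) and 4 are asymptotically equal. If $\varepsilon d\to\infty$, then $\lfloor t\rfloor/t\to1$, and the same holds for Theorems 3(a) and 1. ∎

### 4.6 Proof of Theorem 5

**Lower bounds.** Lemma 2 applies to both classes. We take for $\mathcal C_0$ the members with $\theta=0$ in (a), and those with mean zero in (b). Let $V$ be uniform on the simplex of Sect. 4.4, with $m=1$ and $N=\lceil1/\varepsilon'\rceil$. Then $1\le N-1<1/\varepsilon\le d$.

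For (a), let $P$ be the law of $\sqrt\eta\,V+Z$, where $Z\sim N(0,I)$ is independent of $V$. Let $\Phi$ be the standard normal distribution function. For a unit vector $u$ and any real $a$, Taylor's theorem gives
$$\big|E\,\Phi(a-\sqrt\eta\langle u,V\rangle)-\Phi(a)\big|\le\tfrac12\eta\sup|\Phi''|\le\eta.$$
Thus $P\in\mathcal N_{d,\eta}$. Convolution with $N(0,I)$ commutes with isometries and does not increase total variation. The reflection argument (9) therefore gives
$$B^*\ge\sqrt{\eta/(N-1)}\ge\sqrt{\varepsilon\eta}.$$

For (b), note that $\|V\|=\sqrt{N-1}$, so $E|\langle u,V\rangle|^p\le(N-1)^{(p-2)/2}$. The law of $(N-1)^{1/p-1/2}V$ lies in $\mathcal P_{d,p}$. The same argument gives $B^*\ge(N-1)^{1/p-1}\ge\varepsilon^{1-1/p}$.

**Upper bound in (a).** For a univariate distribution function $F$, let $m(F)=2\int_{1/4}^{3/4}F^{-1}(s)\,ds$. Write $m_u(Q)$ for this trimmed mean of the projection of $Q$ on a unit vector $u$. It is bounded in $u$, by tightness. Define
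$$r_Q(y)=\sup_{\|u\|=1}|\langle u,y\rangle-m_u(Q)|,\qquad f_Q(x)=\sup_y\big[\|x-y\|^2-4r_Q(y)^2\big].$$
The function $f_Q(x)-\|x\|^2$ is finite and convex. So $f_Q$ has a unique minimizer $T_0(Q)$, and $T_0$ commutes with isometries and scalings.

Suppose that $|m_u(P)|\le A$, $|m_u(Q)|\le A$ and $|m_u(P)-m_u(Q)|\le\Delta$ for all $u$. We claim that
$$\|T_0(P)-T_0(Q)\|^2\le56A\Delta.\tag{10}$$

For either distribution, $|r(y)-\|y\||\le A$. Hence $f(0)\le\frac43A^2$ and $f(x)\ge\|x\|^2-4A^2$. Both minimizers thus lie in the ball $\|x\|\le3A$.

On that ball the supremum defining $f$ can be restricted to $\|y\|\le6A$. Indeed, $y=0$ contributes at least $-4A^2$, while $s=\|y\|\ge6A$ contributes at most
$$(s+3A)^2-4(s-A)^2\le-19A^2.$$
For $\|y\|\le6A$ we have $r_P,r_Q\le7A$ and $|r_P-r_Q|\le\Delta$. So $|f_P-f_Q|\le56A\Delta$ on the ball.

By strong convexity,
$$f_P(T_0(Q))-f_P(T_0(P))\ge\|T_0(P)-T_0(Q)\|^2.$$
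Adding the same inequality with $P$ and $Q$ exchanged proves (10).

Finally, if $\sup|F-\tilde F|\le\delta\le1/20$, then $F^{-1}(s-\delta)\le\tilde F^{-1}(s)\le F^{-1}(s+\delta)$ for $s\in[1/4,3/4]$. Integration gives
$$|m(\tilde F)-m(F)|\le2\delta\big(F^{-1}(0.8)-F^{-1}(0.2)\big).\tag{11}$$
Let $P\in\mathcal N_{d,\eta}$ with $\theta=0$, and let $Q$ be an $\varepsilon$-contamination of $P$. Two applications of (11) give
$$|m_u(P)|\le4\eta\,\Phi^{-1}(0.8)\le4\eta,\qquad|m_u(Q)-m_u(P)|\le4\varepsilon\,\Phi^{-1}(0.85)\le5\varepsilon.$$
Take $A=9\eta$ and $\Delta=5\varepsilon$ in (10). The bias is at most $\sqrt{2520\,\varepsilon\eta}<51\sqrt{\varepsilon\eta}$. ∎

## 5 Relation to other data depth methods

**Half-space depth.** The bias of the half-space median under symmetry is studied by Donoho and Gasko (1992), Chen and Tyler (2002), Chen et al. (2018) and Zhu et al. (2020). Theorem 5 shows that its linear, dimension-free bound at the normal model cannot be extended to a half-space neighborhood of that model, by this median or any other.

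**Half-space mass and $L_2$ depth.** With a ball as its region, half-space mass has the same median as $L_2$ depth. The factor $\sqrt d$ in the bias of this median is a known weakness (Lai et al. 2016). Corollary 1 shows that over $\mathcal P_d$ the factor is unavoidable when $\varepsilon d$ is small, and that the lifted median then has the best leading constant as $d\to\infty$. In this range the description "maximally robust" of Chen et al. (2015) holds in a quantitative sense.

**Lower bounds for bias.** The step from bias to total variation in Lemma 2 is classical (Huber 1964; Donoho and Liu 1988). He and Simpson (1993) give lower bounds in parametric models, including one which grows with the dimension for locally linear estimators. Theorem 3 needs no local linearity. Averaging over a group is the Hunt–Stein device. It is also known that affine equivariant estimators reduce to the mean on $d+1$ affinely independent points (see Tyler 2010). Our proof uses the Euclidean form of this rigidity on two reflected simplices.

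**Robust mean estimation.** Under bounded covariance, error $O(\sqrt\varepsilon)$ is attainable in polynomial time for small $\varepsilon$ (Diakonikolas et al. 2017; Steinhardt et al. 2018). Zhu et al. (2022) reach breakdown point 1/2, and Chen et al. (2025) obtain $O(\beta(\varepsilon))$ for all $\varepsilon<1/2$. Gupta et al. (2024) study the sharp leading constant as $\varepsilon\to0$. These works allow points to be replaced, which is a stronger form of contamination than ours.

For added outliers, Theorems 1 and 2 give the exact constant at all levels with one estimator. Lower bounds for mean estimation require the estimator to target the mean, so they do not apply to general medians. We are not aware of an earlier form of the equality in Theorem 3.

**Ideas used in the construction.** Moment relaxations of inlier weights come from the sum-of-squares approach (Hopkins and Li 2018; Kothari et al. 2018), although (1) needs only degree two. Semidefinite relaxation of a Chebyshev center appears in Eldar et al. (2008). The passage to a convex combination in Lemma 1 follows the usual proof of Kirszbraun's (1934) theorem. The square root in (10) is the familiar stability of Chebyshev centers in Hilbert space.

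## 6 Discussion

The exact result requires a given scale. A single functional cannot satisfy Theorem 1(c) at every scale, since level 0 would force it to equal the mean on all distributions of finite variance. The order of the bound does survive without a scale. By (10), (11) and Chebyshev's inequality, $T_0$ has bias $O(\sigma\sqrt\varepsilon)$ for $\varepsilon\le1/20$ whenever the clean covariance is at most $\sigma^2I$. We do not claim that $T_0$ can be computed efficiently.

Component depth is equivariant under isometries, but not under general affine maps. Its running time is polynomial, but far larger than that of half-space mass, and we have not evaluated it empirically. The lower bounds concern the worst case over a class, and leave room for better behavior at particular distributions. We have not determined the exact minimax bias for every pair $(d,\varepsilon)$. In particular, its limiting form when $\varepsilon d$ tends to an arbitrary positive constant remains open.

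## 7 Conclusions

For clean distributions with a given covariance bound and added outliers, this paper makes three contributions.

First, it defines a concave depth whose unique median has bias at most $\sigma\sqrt{\varepsilon/(1-2\varepsilon)}$ at every level below 1/2. On datasets this guarantee is met, to any accuracy, in polynomial time.

Second, it proves that this bias is the least possible among all location functionals, for rational $\varepsilon$ and large enough dimension.

Third, it locates the point at which medians lose their worst-case advantage over a robustly estimated mean. In high dimension, lifted half-space mass is asymptotically optimal when $\varepsilon$ is much smaller than $1/d$, and component depth when $1/d\ll\varepsilon\le1/3$ or $\varepsilon<1/2$ is fixed.
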